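# EXTRAPOLATION QUADRATICALLY ACCELERATES ALTERNATING MAXIMIZATION FOR L1-PRINCIPAL COMPONENT ANALYSIS OF GAUSSIAN DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study $\ell_1$-PCA with $K$ components and a large number $N$ of samples. Wang, Liu and So observed that an extrapolation step with parameter $\theta$ makes alternating maximization faster and improves its solution, but existing guarantees show neither effect. We prove both for Gaussian data with a fixed generic covariance, after a short warm start. First, for every $K\ge3$ and $\theta\le1-N^{-1/4}$, the number of iterations needed to reduce the fixed-point residual by a large constant factor has exact order $N^{1/4}+(1-\theta)N^{1/2}$. No schedule of parameters in $[0,1]$ beats $N^{1/4}$. Second, for $K=3$ and with probability tending to one, the choice $\theta=1$ finds a point that is better than every iterate of the method without extrapolation. Third, for $K=3$, a restarted version reaches an exact critical point of this better quality in $N^{1/4+\epsilon}$ iterations, whereas the method without extrapolation needs at least order $N^{1/2}$.

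***Index Terms***— $\ell_1$-PCA, alternating maximization, extrapolation, iteration complexity, average-case analysis

## 1. INTRODUCTION

Principal component analysis (PCA) summarizes a data matrix $X=[x_1,\dots,x_N]\in\mathbb R^{D\times N}$ by $K$ orthonormal directions. To limit the influence of outliers, one often chooses them by solving the $\ell_1$-*PCA* problem

$$\max_{B\in\mathcal B}\ \|X^TB\|_1,\qquad \mathcal B=\{B\in\mathbb R^{D\times K}:B^TB=I\},\tag{1.1}$$

where $\|\cdot\|_1$ is the entrywise $\ell_1$-norm. The problem is NP-hard, and large instances are treated by alternating maximization. The basic method, due to Kwak [8] for $K=1$ and Nie *et al.* [12] in general, replaces $B$ by the polar factor of $X\operatorname{sgn}(X^TB)$. As in [17], we call it the non-greedy first-order fixed-point method (NFFM). For $K=D$ it is the iterative quantization algorithm [4].

Wang, Liu and So [17] considered its proximal version (PAM) and added an extrapolation step with parameter $\theta$, which gives accelerated PAM (APAM). They showed that APAM converges to a critical point, and later obtained a linear rate for a close variant [18]. Yang [20] proved finite-step convergence results for NFFM and for that variant.

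None of these results shows that extrapolation is useful. They hold equally without it, and the analysis in [17] needs a step size $\alpha$ with $\alpha\theta\|X\|_2<1$, while the large-scale experiments there use $\alpha=10^6$ and $\theta=1$. In those experiments extrapolation both reduced the running time and improved the solution. To our knowledge, neither effect has been proved.

We prove both for Gaussian data as $N\to\infty$. The mechanism is a degeneracy that begins at three components. The expected objective is maximized by the bases of the principal subspace whose columns have equal variances, and these form a manifold of dimension $(K-1)(K-2)/2$. The iterates reach this manifold quickly. They are then driven along it by the sampling error alone, which has size $N^{-1/2}$. Without extrapolation this error sets their velocity, and with $\theta=1$ it sets their acceleration.

This leads to matching upper and lower bounds on the number of iterations for all $K\ge3$ (Theorem 4.1). For $K=3$ we also prove that extrapolation improves the objective value (Theorem 4.3) and that the speedup persists up to exact termination (Theorem 4.6). The last two results rely on the roughness of the sampling error.

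Several ingredients have precedents. Equal-variance bases and their optimality for Gaussian data are known in the hashing literature [5, 7]. Motion along a manifold of equilibria has been analyzed when the noise is drawn afresh at every step [6, 10], including with momentum [3]; here the noise is drawn once and is nonsmooth. The mechanical view of extrapolation and the use of restarts are standard [13, 15]. Momentum is also known to improve the dependence of the power method on the eigengap [19]. The slowdown studied here occurs however large the eigengap is.

We write $\langle U,V\rangle=\operatorname{tr}(U^TV)$, let $\Pi(U)=U(U^TU)^{-1/2}$ be the polar factor, and set $\operatorname{sgn}(0)=1$. Columns of $B,Y,P,\xi$ are denoted by $b_j,y_j,p_j,\xi_j$. Throughout,

$$\eta=N^{-1/2},\qquad L=\log N,\qquad \nu=\eta^2L^2 .$$

## 2. ACCELERATED PAM AND THE DATA MODEL

Starting from $B^{-1}=B^0\in\mathcal B$ and $A^0\in[-1,1]^{N\times K}$, APAM computes

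$$\begin{aligned}Y^k&=B^k+\theta_k(B^k-B^{k-1}),\\ A^{k+1}&=\operatorname{clip}_{[-1,1]}(A^k+\alpha X^TY^k),\\ B^{k+1}&=\Pi(B^k+\beta XA^{k+1}),\end{aligned}\tag{2.1}$$

where $\theta_k\in[0,1]$. We allow all step sizes $\alpha\in[N,\infty]$ and $\beta\in[1,\infty]$, which covers the large-scale experiments of [17]. Infinite values mean $A^{k+1}=\operatorname{sgn}(X^TY^k)$ and $B^{k+1}=\Pi(XA^{k+1})$. PAM is the case $\theta_k\equiv0$, and NFFM is PAM with $\alpha=\beta=\infty$. Put

$$\Phi_N(B)=\Pi(X\operatorname{sgn}(X^TB)),\qquad \operatorname{res}(B)=\|\Phi_N(B)-B\|_F .$$

If $\operatorname{res}(B)=0$, then $B$ is a fixed point of NFFM and a critical point of (1.1).

**Assumption 2.1.** *The samples are independent $\mathcal N(0,\Sigma)$ vectors, with $D$, $K$ and $\Sigma$ fixed. The eigenvalues $\lambda_1\ge\dots\ge\lambda_D>0$ of $\Sigma$ are scaled so that $\lambda_1,\dots,\lambda_K$ have mean $1$. No nonempty proper subfamily of $\lambda_1,\dots,\lambda_K$ has mean $1$, and $\lambda_K>\lambda_{K+1}$ if $K<D$.*

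Up to scaling, this excludes only a null set of covariances. It is in force throughout.

The *warm start* is the result of $\lceil L^2\rceil$ iterations with $\theta=0$ from a uniformly random element of $\mathcal B$, independent of the data. For PAM and NFFM this is simply the beginning of a randomly initialized run.

For exact termination we use the following schedule, with $\alpha=\beta=\infty$. Each block of iterations starts at rest, that is, with $Y=B$.

**Algorithm 1** Restarted APAM for $\ell_1$-PCA

1: **Input:** $\kappa>0$; let $B$ be the warm start
2: run $\lceil N^{1/4}L\rceil$ iterations with $\theta=1$; let $B$ be the best iterate
3: **loop**
4: $\quad$ update $B$ by $\lceil L^2\rceil$ iterations with $\theta=0$
5: $\quad$ **if** $\operatorname{res}(B)=0$ **then return** $B$
6: $\quad$ update $B$ by $\tau=\lfloor N^{-\kappa}\sqrt{N\operatorname{res}(B)}\rfloor$ iterations with $\theta=1$
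7: **end loop**

## 3. DYNAMICS OF APAM

Define the normalized objective and its expectation by

$$f_N(Y)=\frac{\sqrt{\pi/2}}{N}\|X^TY\|_1,\qquad f(Y)=\sum_{j=1}^K(y_j^T\Sigma y_j)^{1/2}.$$

Let $G_N(Y)=N^{-1}\sqrt{\pi/2}\,X\operatorname{sgn}(X^TY)$, whose expectation is $\nabla f(Y)$. The population iteration is $\Phi=\Pi\circ\nabla f$, and the rescaled sampling errors are

$$Z_N=(f_N-f)/\eta,\qquad W_N=(G_N-\nabla f)/\eta .$$

We use the inner product $\langle U,V\rangle_\Sigma=\langle U,\Sigma V\rangle$ and denote its norm by $\|\cdot\|$. Let $\mathcal M$ be the set of $P\in\mathcal B$ whose columns span the top $K$-dimensional eigenspace of $\Sigma$ and satisfy $p_j^T\Sigma p_j=1$ for all $j$.

**Lemma 3.1** (Population Iteration)**.**

*(a) $\mathcal M$ is the set of maximizers of $f$ on $\mathcal B$, the maximum is $K$, and $\mathcal M$ is a compact smooth manifold of dimension $(K-1)(K-2)/2$.*

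*(b) For $P\in\mathcal M$, let $\mathcal T_P$ be the tangent space of $\mathcal M$ and $\mathcal N_P$ its $\Sigma$-orthogonal complement in $\mathbb R^{D\times K}$. Put $R_P=\mathrm D\Pi(\Sigma P)$ and $J_P=\mathrm D\Phi(P)$. Then*

$$\langle\xi,R_PU\rangle_\Sigma=\langle\xi,U\rangle\qquad(\xi\in\mathcal T_P,\ U\in\mathbb R^{D\times K}).\tag{3.1}$$

*The map $J_P$ is the identity on $\mathcal T_P$ and preserves $\mathcal N_P$. On $\mathcal N_P$ it has a uniformly well-conditioned eigenbasis, with eigenvalues in $\{0\}\cup[\rho_-,\rho_+]$, where $0<\rho_-\le\rho_+<1$ do not depend on $P$.*

*(c) For almost every $B\in\mathcal B$, the sequence $\Phi^k(B)$ converges to a point of $\mathcal M$.*

*Proof.* (a) We have $f(B)\le(K\operatorname{tr}B^T\Sigma B)^{1/2}\le K$, with equality exactly on $\mathcal M$. The set is nonempty by the Schur–Horn theorem.

Put $M=P^T\Sigma P$. In the direction $P\Omega$, with $\Omega$ skew-symmetric, the diagonal of $M$ has derivative $\operatorname{diag}(M\Omega-\Omega M)$. A diagonal matrix orthogonal to all these derivatives commutes with $M$. If it were not scalar, then $M$ would split into diagonal blocks, each with eigenvalues of mean $1$. This is excluded by Assumption 2.1. The constraints therefore have rank $K-1$, and the dimension is $K(K-1)/2-(K-1)$.

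(b) Let $B$ be any fixed point of $\Phi$, so that $\nabla f(B)=BS$ with $S\succ0$. Put $H=\nabla^2f(B)$. Differentiating the polar decomposition gives

$$\langle(\mathrm D\Phi(B)\xi)S,\xi'\rangle=\langle H\xi,\xi'\rangle\tag{3.2}$$

for $\xi,\xi'$ tangent to $\mathcal B$. The form $H$ is positive semidefinite and vanishes only if every $\xi_j$ is parallel to $b_j$. It is thus positive definite on the tangent space of $\mathcal B$. On that space $\mathrm D\Phi(B)$ is self-adjoint for the inner product $\langle\xi S,\xi'\rangle$ and has positive eigenvalues. Its kernel in $\mathbb R^{D\times K}$ is a complementary subspace.

At $P\in\mathcal M$ we have $\nabla f(P)=\Sigma P$ and $S=M$. Write $\xi=P\Omega+\xi_\perp$ with $P^T\xi_\perp=0$. Then

$$\langle\xi M,\xi\rangle-\langle H\xi,\xi\rangle=\langle\xi_\perp M,\xi_\perp\rangle-\langle\Sigma\xi_\perp,\xi_\perp\rangle+\sum_j(\xi_j^T\Sigma p_j)^2 .$$

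By the eigengap, this is nonnegative and vanishes exactly on $\mathcal T_P$. So all eigenvalues are at most $1$, and $\mathcal T_P$ is the eigenspace of $1$.

Differentiating $\nabla f(P)=\Sigma P$ and $\Pi(\Sigma P)=P$ along $\mathcal M$ gives $H\xi=\Sigma\xi$ and $R_P\Sigma\xi=\xi$ for $\xi\in\mathcal T_P$. The map $R_P$ is symmetric, being the Hessian of the nuclear norm, so (3.1) follows. Since $J_P=R_PH$, we also get $\langle\xi,J_PU\rangle_\Sigma=\langle\xi,U\rangle_\Sigma$. Hence the remaining eigenvectors span $\mathcal N_P$. Uniformity follows from compactness.

(c) Let $B^+=\Phi(B)$ and $\nabla f(B)=B^+S$. The matrix $S$ is uniformly positive definite, and convexity gives

$$f(B^+)-f(B)\ge\tfrac12\langle(B^+-B)S,B^+-B\rangle .$$

Since $\nabla f(B)$ is normal to $\mathcal B$ at $B^+$, the Riemannian gradient at $B^+$ is $O(\|B^+-B\|)$. For a semialgebraic function, these two inequalities imply convergence of a bounded sequence [1, Theorem 2.9]. The limit is a fixed point.

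Consider a fixed point $B\notin\mathcal M$, with $M=B^T\Sigma B$ and $d_j=M_{jj}$. Its range is $\Sigma$-invariant, and symmetry of $S$ gives $M_{ij}=0$ whenever $d_i\ne d_j$. There are two cases.

- If $d_i\ne d_j$, rotating these two columns gives $f$ the second derivative $(d_j-d_i)(d_i^{-1/2}-d_j^{-1/2})>0$.
- If all $d_j$ agree, the range is not the top eigenspace. Rotate a unit eigenvector $u$ in the range, by an angle $t$, toward an eigenvector orthogonal to the range with a larger eigenvalue. Each $d_j$ increases by a positive multiple of $(u^Tb_j)^2\sin^2t$.

In both cases the Riemannian Hessian $\langle H\xi,\xi\rangle-\langle\xi S,\xi\rangle$ has a positive direction. By (3.2), $\mathrm D\Phi(B)$ has an eigenvalue greater than $1$.

We finish as in [9]. By the center-stable manifold theorem [14, Theorem III.7], the points whose orbits stay near such a $B$ form a null set. Countably many of these neighborhoods suffice. Finally, $\Phi$ is analytic on $\mathcal B$ and nonsingular on $\mathcal M$, which meets every component of $\mathcal B$. So preimages of null sets are null. $\square$

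Let $\hat J_P$ equal $J_P$ on $\mathcal N_P$ and zero on $\mathcal T_P$.

**Lemma 3.2** (Normal Stability)**.** *There are $C$, $\rho<1$ and $\epsilon_0>0$ with the following property. If $P_k\in\mathcal M$, $\|P_{k+1}-P_k\|\le\epsilon_0$, $\theta_k\in[0,1]$ and*

$$e_{k+1}=\hat J_{P_k}\big(e_k+\theta_k(e_k-e_{k-1})\big)+r_k,$$

*then for $k\ge l$,*

$$\|e_k\|\le C\rho^{k-l}(\|e_l\|+\theta_l\|e_{l-1}\|)+C\sum_{j=l}^{k-1}\rho^{k-j}\|r_j\| .$$

*Proof.* First let $P_k$ be constant and $r_k=0$. In an eigencoordinate with eigenvalue $\lambda$, direct expansion gives

$$(1-\lambda)e_{k+1}^2+\lambda(e_{k+1}-e_k)^2=\lambda\big[(1-\lambda)e_k^2+\lambda\theta_k^2(e_k-e_{k-1})^2\big].$$

Coordinates with $\lambda=0$ vanish after one step. Hence, for some fixed $m$, any $m$ steps contract $(e_k,e_{k-1})$ by a factor $1/4$. By uniform continuity they contract it by a factor $1/2$ when $P_k$ varies slowly enough. Variation of constants completes the proof. $\square$

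Fix a small compact neighborhood $\mathcal Y$ of $\mathcal B$.

**Lemma 3.3** (Sampling Error)**.** *With probability at least $1-N^{-2}$ for large $N$, we have $\max_i\|x_i\|_2\le C\sqrt L$, $\sup_{\mathcal Y}\|W_N\|\le L$, and*

$$\#\{i:|x_i^Ty|\le t\}\le C(Nt+L)\qquad(\|y\|_2=1,\ t\ge0),\tag{3.3}$$

$$\|W_N(Y)-W_N(Y')\|\le L\|Y-Y'\|^{1/2}+\eta L^2\qquad(Y,Y'\in\mathcal Y).\tag{3.4}$$

*Moreover, $(Z_N,W_N)$ converges in law, in the uniform norm, to $(Z,\nabla Z)$, where $Z$ is a centered Gaussian field of class $C^1$.*

*Proof.* The first bound is a Gaussian tail bound, and (3.3) follows from Chernoff's inequality on a net of polynomial size.

Let $r=\|Y-Y'\|$. A sample contributes to $G_N(Y)-G_N(Y')$ only if its direction lies in a set of measure $O(r)$. Before normalization, its contribution therefore has $m$th moment at most $C^mm!\,r$. Bernstein's inequality bounds the left side of (3.4) by $O(\sqrt{rL}+\eta L)$ for all pairs in a net of spacing $\eta^2$. It likewise bounds $W_N$ by $O(\sqrt L)$ on the net. By (3.3), rounding to the net changes $O(L)$ signs and so changes $W_N$ by $O(\eta L^{3/2})$.

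The coordinates of $x\mapsto x\operatorname{sgn}(x^Ty)$ form VC classes with a square-integrable envelope. These classes are Donsker [16, Chapters 2.5 and 2.6], so $W_N$ converges to a continuous Gaussian field. The last claim follows because $Z_N(Y)=\langle W_N(Y),Y\rangle$ and increments of $Z_N$ are line integrals of $W_N$. $\square$

By the almost sure representation theorem [16, Chapter 1.10], we may place all sample sizes on one probability space where this convergence holds almost surely. We use the same random initial frame for all $N$. From now on, fix a typical outcome and take $N$ large. Constants may depend on the outcome, but not on $N,k,\alpha,\beta$ or the $\theta_k$. Bounds proved in this sense hold with deterministic constants with probability arbitrarily close to one.

For $Y$ near $\mathcal M$, let $P=\operatorname{pr}(Y)$ be its nearest point on $\mathcal M$ in the $\Sigma$-norm, and put $z(Y)=Y-P\in\mathcal N_P$. Define $g_N(Y)\in\mathcal T_P$ and $\zeta_N(Y)\in\mathcal N_P$ by

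$$R_PW_N(Y)=g_N(Y)+(I-J_P)\zeta_N(Y).$$

Both maps are bounded and satisfy (3.4) up to a constant factor. By (3.1), $g_N$ converges uniformly on $\mathcal M$ to the gradient $g$ of $Z|_{\mathcal M}$ in the $\Sigma$-metric.

Since $\alpha\ge N$, an entry of $A^{k+1}$ differs from $\operatorname{sgn}(x_i^Ty_j^k)$ only if $|x_i^Ty_j^k|\le2/N$. So (3.3) and $\beta\ge1$ give $B^{k+1}=\Pi(G_N(Y^k)+O(\nu))$. Writing $Y=Y^k$ and expanding at $P$, we obtain

$$\begin{aligned}\operatorname{pr}(B^{k+1})&=P+\eta g_N(Y)+O(\|z(Y)\|^2+\nu),\\ z(B^{k+1})&=J_Pz(Y)+\eta(I-J_P)\zeta_N(Y)+O(\|z(Y)\|^2+\nu).\end{aligned}\tag{3.5}$$

The same expansion shows that if $z(B)=O(\eta)$ and $P=\operatorname{pr}(B)$, then

$$\Phi_N(B)-B=\eta g_N(B)-(I-J_P)\big(z(B)-\eta\zeta_N(B)\big)+O(\nu).\tag{3.6}$$

The two main terms in (3.6) are $\Sigma$-orthogonal. Now set

$$P_k=\operatorname{pr}(B^k),\quad z_k=z(B^k),\quad u_k=P_k-P_{k-1},\quad u_k'=\operatorname{pr}(P_k+\theta_ku_k)-P_k .$$

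**Lemma 3.4** (Reduced Dynamics)**.** *Fix $\Lambda$. Suppose that $\|z_0\|\le\Lambda\eta$ and $\|u_j\|\le\Lambda\sqrt\eta$ for $j\le k$. Then $z_j=O(\eta)$ for $j\le k+1$, and*

$$u_{k+1}=u_k'+\eta g_N(Y^k)+O(\eta\|u_k\|+\nu),\tag{3.7}$$

$$u'_k=\theta_ku_k+O(\|u_k\|^2),\qquad\|u'_k\|=\theta_k\|u_k\|\big(1+O(\|u_k\|^2)\big).\tag{3.8}$$

*For any matrix $\bar\zeta$, the errors $e_j=z_j-\eta\bar\zeta$ satisfy the bound of Lemma 3.2 with*

$$\|r_j\|=O\big(\eta\|\zeta_N(Y^j)-\bar\zeta\|+\|u_j\|^2+\nu\big).\tag{3.9}$$

*The constants may depend on $\Lambda$.*

*Proof.* Smoothness of $z$ gives

$$z(Y^j)=z_j+\theta_j(z_j-z_{j-1})+O(\|B^j-B^{j-1}\|^2).$$

So (3.5) is a recursion of the form in Lemma 3.2, with base points $\operatorname{pr}(Y^j)$. Its forcing is (3.9) plus $O(\|z_j\|^2+\|z_{j-1}\|^2)$. Taking $\bar\zeta=0$ and using induction gives $z_j=O(\eta)$. The extra term is then $O(\nu)$.

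Let $V=P_k+\theta_ku_k$, so that $Y^k=V+(1+\theta_k)z_k-\theta_kz_{k-1}$. The derivative of $\operatorname{pr}$ is Lipschitz, and at $P_j$ it annihilates $z_j$. Hence $\operatorname{pr}(Y^k)=\operatorname{pr}(V)+O(\eta\|u_k\|+\eta^2)$, and (3.7) follows from (3.5).

Finally, $\theta_ku_k-u_k'=z(V)$ is normal at $\operatorname{pr}(V)$ and has size $O(\theta_k\|u_k\|^2)$. The chord $u_k'$ has normal component $O(\|u_k'\|^2)$ there. This proves (3.8). $\square$

**Lemma 3.5** (Warm Start)**.** *The warm start satisfies $z(B^0)=O(\eta)$ and $B^0\to P_*$, where $P_*\in\mathcal M$ is independent of $Z$ and its law has full support in $\mathcal M$. If $K\ge3$, then $g(P_*)\ne0$ almost surely.*

*Proof.* Let $P_*$ be the population limit of the initial frame, given by Lemma 3.1(c). Given $\epsilon>0$, a fixed number of sample iterations leads to within $\epsilon$ of $P_*$, because $G_N\to\nabla f$ uniformly. For small $\epsilon$, induction using (3.5) and Lemma 3.2 shows that after $k$ further iterations the normal offset is $O(\epsilon\rho^{k/2}+\eta)$. The projection has then moved by $O(\epsilon+k\eta)$. This proves the first two claims. The same estimate with $\eta=0$ proves full support.

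For $P\in\mathcal M$ and $0\ne\xi\in\mathcal T_P$, the Gaussian variable $\langle\xi,g(P)\rangle_\Sigma$ has variance

$$\frac\pi2\operatorname{Var}\sum_j(\xi_j^Tx)\operatorname{sgn}(p_j^Tx).$$

If this vanished, then $\sum_j\pm\xi_j=0$ for every choice of signs, forcing $\xi=0$. $\square$

## 4. PERFORMANCE OF APAM

Under the hypotheses of Lemma 3.4 we have $\|Y^k-P_k\|=O(\sqrt\eta)$. Thus (3.4) and (3.7) give

$$u_{k+1}=u_k'+\eta g_N(P_k)+O(\eta^{6/5}).\tag{4.1}$$

Similarly, $Z_N(P_{k+1})-Z_N(P_k)=\langle g_N(P_k),u_{k+1}\rangle_\Sigma+O(\eta^{1/5}\|u_{k+1}\|)$. Expanding $\|u_k'\|^2$ about $u_{k+1}$ and using (3.8), we find that the energy $E_k=\frac12\|u_k\|^2-\eta Z_N(P_k)$ satisfies

$$E_{k+1}-E_k=-\frac{1-\theta_k^2}{2}\|u_k\|^2-\frac12\|u_{k+1}-u'_k\|^2+O\big(\|u_k\|^4+\eta^{6/5}\|u_{k+1}\|\big).\tag{4.2}$$

We write $\Omega=1+\max_{\mathcal M}Z-\min_{\mathcal M}Z$. The constant $\Lambda$ is always taken large enough for the warm start.

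### 4.1. Number of Iterations for Different Extrapolation Parameters

For $K\ge3$, the warm start has residual of exact order $N^{-1/2}$, by (3.6) and Lemma 3.5. Let $k_\delta$ be the first $k$ with $\operatorname{res}(B^k)\le\delta N^{-1/2}$, and put

$$T(\theta)=N^{1/4}+(1-\theta)N^{1/2}.$$

**Theorem 4.1.** *Let $K\ge3$ and run APAM from the warm start. For every $p>0$ and every sufficiently small $\delta>0$, there is $C$ such that, for large $N$, the following hold with probability at least $1-p$.*

*(a) If $0\le\theta_k\le\theta\le1$ for all $k$, even with $\theta_k$ chosen adaptively, then $k_\delta\ge T(\theta)/C$.*

*(b) If $\theta_k\equiv\theta\le1-N^{-1/4}$, then $k_\delta\le CT(\theta)$.*

*Proof.* Put $\gamma=1-\theta$.

(a) Let $C_1=1+\max_{\mathcal M}\|g\|$ and take $\Lambda\ge C_1$. As long as Lemma 3.4 applies, (3.8) and (4.1) give $\|u_{k+1}\|\le\theta\|u_k\|+C_1\eta$. Hence

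$$\|u_k\|\le C_1\eta\min\{k,1/\gamma\}.$$

Let $c\le1$ and $k\le c\max\{\eta^{-1/2},\gamma/\eta\}$. The right side is then at most $C_1\sqrt\eta$, so the lemma applies throughout. The distance traveled is at most $C_1c$. For small $c$ we therefore have $\|g_N(B^k)\|\ge\|g(P_*)\|/2$. By (3.6), the residual exceeds $\delta\eta$ when $\delta$ is small.

(b) Now $\gamma\ge\sqrt\eta$. Take $\Lambda\ge2\sqrt\Omega$ and put $n_0=\lceil\Gamma\gamma/\eta\rceil$, where $\Gamma\ge4$ is a constant to be chosen. In (4.2), the term $O(\|u_k\|^4)$ is $o(\gamma)\|u_k\|^2$. The last error term is at most $\frac\gamma8\|u_{k+1}\|^2+o(\eta^2/\gamma)$. Summing gives

$$\frac14\|u_n\|^2+\frac\gamma8\sum_{k\le n}\|u_k\|^2\le\Omega\eta\qquad(n\le n_0),$$

which also verifies the hypothesis of Lemma 3.4 inductively.

Put $a=\eta/(\gamma\sqrt\Gamma)\le\sqrt{\eta/\Gamma}$ and $m=\lceil\eta^{-1/2}\rceil$. By averaging, some $k\in[m,n_0]$ satisfies

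$$\|u_{k-m}\|^2+\frac1m\sum_{j=k-m}^k\|u_j\|^2+\sum_{j\le k}\rho^{k-j}\|u_j\|^2=O(a^2).\tag{4.3}$$

Here and below, the constants do not depend on $\Gamma$. During these $m$ steps the projection moves by $O(ma)=O(\Gamma^{-1/2})$. Summing (4.1) over them and using (3.8) gives

$$\eta\Big\|\sum_{j=k-m}^{k-1}g(P_j)\Big\|=O(a+\gamma ma+ma^2)+o(m\eta)=m\eta\big(O(\Gamma^{-1/2})+o(1)\big).$$

By uniform continuity of $g$, we can make $\|g(P_k)\|$ as small as we like by increasing $\Gamma$.

Next apply (3.9) over the last $\lceil L^2\rceil$ steps, with $\bar\zeta=\zeta_N(B^k)$. These steps have total length $o(1)$. Together with (4.3), this gives

$$\|z_k-\eta\zeta_N(B^k)\|=O(\eta/\Gamma)+o(\eta).$$

For large $\Gamma$, (3.6) now yields $\operatorname{res}(B^k)\le\delta\eta$. $\square$

Thus PAM and NFFM take order $N^{1/2}$ iterations, while $\theta=1-N^{-1/4}$ achieves the optimal order $N^{1/4}$. Part (a) also bounds the time to exact termination from below.

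### 4.2. Accuracy of the Solution

For the rest of the paper $K=3$, unless stated otherwise. The component of $\mathcal M$ containing $P_*$ is a closed curve. Parametrize it periodically by $\Sigma$-arc length as $Q(s)$, with columns $q_j(s)$ and $Q(0)=P_*$.

No $q_j'$ vanishes. For example, $q_1'=0$ would make $Q'$ a rotation of the other two columns, and the variance constraints would give $q_2^T\Sigma q_3=0$. Then $Q^T\Sigma Q-I$ would have a zero $2\times2$ block and be singular, contrary to Assumption 2.1.

Write $P_k=Q(s_k)$ and $\sigma_k=s_k-s_{k-1}$. When $\operatorname{pr}(Y)=Q(s)$, put $\psi(Y)=\langle Q'(s),W_N(Y)\rangle$. Arcs and chords of length $\sigma$ agree up to $O(\sigma^3)$, so (3.7) and (3.8) become

$$\sigma_{k+1}=\theta_k\sigma_k+\eta\psi(Y^k)+O(\eta|\sigma_k|+\nu).\tag{4.4}$$

Let $h(s)=Z(Q(s))$, and orient the curve so that $h'(0)>0$. Define

$$t_1=\inf\{s>0:h'(s)<0\},\qquad t_2=\inf\{s>0:h(s)=h(0)\}.$$

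Then $0<t_1<t_2<\infty$.

**Lemma 4.2** (Roughness of the Limit Field)**.** *Almost surely, $\max_{[0,t_2]}h>h(t_1)$.*

*Proof.* Fix $P_*$ and either orientation. The covariance of $h(s)$ and $h(t)$ is

$$\sum_{i,j}\omega\big(q_i(s)^T\Sigma q_j(t)\big),\qquad \omega(r)=\sqrt{1-r^2}+r\arcsin r-1 .$$

Near $s=t$, the terms with $i\ne j$ are smooth. For the other terms we use

$$\omega(\cos\phi)=\tfrac\pi2\cos\phi-1+(\sin\phi-\phi\cos\phi).$$

Since $q'_j\ne0$, the angle $\phi$ is $|s-t|$ times a smooth positive function. So the covariance is a smooth function plus $|s-t|^3v(s,t)$, where $v$ is smooth and positive.

Applying $\partial_s^2\partial_t^2$ gives $12v(s,s)$ times the Dirac kernel, plus a bounded kernel. Applying $\partial_s\partial_t^2$ gives a bounded function. On an interval $[a,a+\ell]$, compare $h'$ with

$$\chi(s)=\chi(a)+\int_a^s\sqrt{12v(t,t)}\,\mathrm db_t ,$$

where $b$ is Brownian motion and $\chi(a)$ is an independent copy of $h'(a)$. The covariance operators of the pairs (initial value, derivative) on $\mathbb R\oplus L^2[a,a+\ell]$ differ by a Hilbert–Schmidt operator of norm $O(\sqrt\ell)$. For small $\ell$ both are boundedly invertible. The laws of $h'$ and $\chi$ are then equivalent, by the Feldman–Hájek criterion [2].

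Suppose $\chi(a)>0$, and let $S$ be the first time at which $\chi$ becomes negative. The strong Markov property, symmetry and Blumenthal's zero–one law imply that $\int_S^{S+r}\chi>0$ for arbitrarily small $r>0$. This almost sure property transfers to $h'$, simultaneously for all rational $a$. Taking $a$ just below $t_1$ proves the lemma. $\square$

As in [11, 17], we measure accuracy by the performance degradation ratio

$$\Delta(B)=1-f_N(B)/\max_{\mathcal B}f_N .$$

Take $m$ independent warm starts. Let $\Delta_0$ be the infimum of $\Delta$ over all iterates of the $m$ runs with $\theta=0$. Let $\Delta_1$ be its minimum over the first $\lceil N^{1/4}L\rceil$ iterates of the runs with $\theta=1$ from the same starts.

**Theorem 4.3.** *Let $K=3$. For every fixed $m\ge1$,*

$$\lim_{c\downarrow0}\ \liminf_{N\to\infty}\ \mathbb P\big(\Delta_0\ge\Delta_1+cN^{-1/2}\big)=1 .$$

*Moreover, there are $p_m>0$ with $p_m\to1$ such that, for every $\epsilon>0$,*

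$$\liminf_{N\to\infty}\ \mathbb P\big(\Delta_1\le\epsilon N^{-1/2}\big)\ge p_m .$$

*Proof.* Uniform convergence of $Z_N$ and Lemma 3.1(a) give

$$\max_{\mathcal B}f_N=K+\eta\max_{\mathcal M}Z+o(\eta).$$

If $z_k=O(\eta)$, then $f(B^k)=K+O(\eta^2)$, so

$$f_N(B^k)=K+\eta h(s_k)+o(\eta).\tag{4.5}$$

For $\theta=0$, Lemma 3.4 applies at all times, and $\sigma_{k+1}=\eta(h'(s_k)+o(1))$. For large $N$, the iterates cannot cross to the right a fixed point at which $h'<0$, or cross to the left one at which $h'>0$. They stay in $[-o(1),t_1+o(1)]$, where $h\le h(t_1)+o(1)$.

For $\theta=1$, the right side of (4.2) is $O(\eta^{17/10})$. Over $\lceil\eta^{-1/2}L\rceil$ steps this gives

$$\sigma_k^2=2\eta\big(h(s_k)-h(0)+o(1)\big),\tag{4.6}$$

which again verifies the hypothesis of Lemma 3.4 inductively. By (4.4) and $h'(0)>0$, the iterates reach a small fixed $a>0$ in $O(\eta^{-1/2})$ steps, moving to the right.

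Let $\bar s<t_2$ maximize $h$ on $[0,t_2]$. On $[a,\bar s]$, (4.6) makes $|\sigma_k|$ of exact order $\sqrt\eta$. As $\sigma_k$ changes by $O(\eta)$ per step, its sign persists. The iterates therefore pass within $o(1)$ of $\bar s$ in $O(\eta^{-1/2})$ steps. Lemma 4.2 gives $h(\bar s)>h(t_1)$ for each run, proving the first claim.

For the second claim, fix $Z$ and a component of $\mathcal M$ containing a global maximizer of $Z$. Almost surely $Z$ is nonconstant there. By Sard's theorem in one dimension, it has a regular value strictly between its extremes. Take the last crossing of this value before the maximizer. Every start in a small open interval preceding that crossing has the global maximizer in its arc $[0,t_2]$. By Lemma 3.5, this interval has probability $q(Z)>0$. Take $p_m=1-\mathbb E(1-q(Z))^m$. $\square$

### 4.3. Exact Termination

In this subsection $a\lesssim b$ means $a\le L^Cb$ for a constant $C$. Fix $0<\kappa\le1/(30D)$. For a matrix $z$, put

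$$\psi_z(s)=\langle Q'(s),W_N(Q(s)+z)\rangle .$$

The next lemma says that the force along the curve is rarely small before it changes sign.

**Lemma 4.4** (Few Slow Intervals)**.** *With probability $1-O(N^{-2})$, the following holds for all $\|z\|\le\eta L$, all $d\ge\eta N^\kappa$ and all intervals $I$ of length at most one period. If $\psi_z\ge-d$ on $I$, then $\{s\in I:\psi_z(s)\le d\}$ is covered by $\lesssim1$ intervals of length $d^2$. The same holds for $-\psi_z$.*

*Proof.* The claim is trivial for $d>L^{-3}$. We may assume that $d$ is dyadic, and we may cut $I$ into pieces of length $\ell=L^{-4}$. It then suffices to exclude $\lceil L^2\rceil$ points of one piece that are $2d^2$-separated and satisfy $\psi_z\le d$.

Let $a$ be the first such point and put $Y(s)=Q(s)+z$. Round $z$, the points, and $w=W_N(Y(a))$ to grids of spacing $\eta^2$. By (3.4), the resulting errors are $o(d)$. There are polynomially many choices of $(d,z,a,w)$. We may therefore treat them as deterministic and study

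$$\chi(s)=\langle Q'(s),\,w+W_N(Y(s))-W_N(Y(a))\rangle .$$

Let $U_s$ be the set of $x$ for which $\operatorname{sgn}(x^TY(t))$ is not constant on $t\in[a,s]$. It has probability $O(\ell)$. At time $s$, reveal the samples in $U_s$. The process $\chi$ is adapted to this filtration. The $N'$ unrevealed samples are independent and conditioned to lie outside $U_s$.

We have

$$\chi(s+d^2)-\chi(s)=\eta\sum_i\big(F(x_i)-\mathbb EF\big)+O(Ld^2),$$

where

$$F(x)=\sqrt{\pi/2}\sum_j x^Tq_j'(s)\big[\operatorname{sgn}(x^Ty_j(s+d^2))-\operatorname{sgn}(x^Ty_j(s))\big].$$

Each column changes sign on a wedge of angle of order $d^2$, and two such wedges meet with probability $O(d^4)$. Hence $\mathbb EF^2$ has exact order $d^2$, and $\mathbb E|F|^m\le C^mm!\,d^2$.

Suppose that column $j$ contributes to $F(x)$, that $x\in U_s$, and that $\|x\|_2=1$. Then $x^Ty_j(s)=O(d^2)$. If another column $i$ changed sign earlier, then $x^Ty_i(s)=O(\ell)$. If column $j$ did, Rolle's theorem gives $x^Tq_j'(s)=O(\ell)$. These pairs of linear forms are uniformly independent, so

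$$\mathbb E[|F|^m;U_s]\le C^mm!\,\ell d^2 .$$

By Bernstein's inequality, the centered contribution of $F\mathbf 1_{U_s}$ is $O(d\sqrt{\ell L}+\eta L)=o(d)$. Also $N'=N\mathbb P(U_s^c)+O(\sqrt{NL})$. Both bounds hold for all grid choices with the required probability. Thus

$$\chi(s+d^2)-\chi(s)=V_s+o(d),\qquad V_s=\eta\sum_{x_i\notin U_s}\big(F(x_i)-\mathbb E[F\mid U_s^c]\big).$$

Given the past and $N'\ge N/2$, the variable $V_s$ has variance of order $d^2$. Its Berry–Esseen error is $O(\eta/d)=o(1)$. So $V_s\le-6d$ with conditional probability at least a constant $p_0>0$.

Start at $a$ and repeatedly select the next grid point, at least $d^2$ further on, at which $\chi\le2d$. These are stopping times, and each $V_s$ is known by the next one. The configuration to be excluded requires $V_s>-6d$ in $\lceil L^2\rceil-1$ successive trials. This has probability at most $(1-p_0)^{L^2-1}$, which survives the union bound. The other sign is treated identically. $\square$

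Call the points tested in line 5 of Algorithm 1 *checkpoints*, and call the iterations between two consecutive checkpoints a *round*. Lemma 3.4 applies throughout the algorithm. For line 2 this was shown in (4.6). In the loop, inductively, $\operatorname{res}(B)=O(\eta)$, so $\tau=o(\eta^{-1/2})$ and $\sigma_k=o(\sqrt\eta)$. Put $\delta_*=\eta N^{\kappa/2}$.

**Lemma 4.5** (Progress in One Round)**.** *Let $B$ be a checkpoint and $d=|\psi(B)|+\delta_*$.*

*(a) Both $\operatorname{res}(B)$ and $\|z(B)-\eta\zeta_N(B)\|$ are $\lesssim\eta d$.*

*(b) The next round stays within distance $\lesssim N^{-\kappa/2}d^2$ of $B$.*

*(c) If $|\psi(B)|\ge\delta_*$, that round changes $s$ in the direction of $\psi(B)$. Its average displacement per iteration is $\gtrsim N^{-\kappa}\eta^{1/2}|\psi(B)|^{3/2}$.*

*Proof.* (a) Suppose that the steps in a final portion of line 4 have length $\lesssim\eta b$, where $\eta\le b\lesssim1$. Initially this holds with $b=1$. By (3.4), $\psi$ and $\zeta_N$ vary there by $\lesssim\sqrt{\eta b}$. Apply (3.9) with $\bar\zeta=\zeta_N(B)$, and discard the first $\lceil L^{3/2}\rceil$ steps of the portion. On the remainder,

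$$\|z_k-\eta\zeta_N(B^k)\|\lesssim\eta\sqrt{\eta b}.$$

By (3.6), we can now replace $b$ by $|\psi(B)|+\sqrt{\eta b}$. After $i$ repetitions, $b\lesssim|\psi(B)|+\eta^{1-2^{-i}}$. A fixed large $i$ proves (a).

(b) By (a), $\tau\lesssim N^{-\kappa}\sqrt{d/\eta}$. As long as the iterates and extrapolated points are within $N^{-\kappa/4}d^2$ of $B$, both $\psi$ and $\zeta_N$ vary by $o(d)$. Then (4.4) gives

$$\sigma_{k+1}=\theta_k\sigma_k+\eta\psi(B)+o(\eta d).\tag{4.7}$$

Hence $|\sigma_k|\lesssim(\tau+1)\eta d$, and (3.9) gives $\|z_k-z(B)\|\lesssim\eta d$. The distance from $B$ is therefore $\lesssim(\tau+1)^2\eta d\lesssim N^{-\kappa/2}d^2$. This closes the induction.

(c) By (4.7), the displacement has the sign of $\psi(B)$ and size at least a constant times $(\tau+1)^2\eta|\psi(B)|$. The round has $\lesssim\tau+1$ iterations. By (3.6), $\tau+1\gtrsim N^{-\kappa}\sqrt{|\psi(B)|/\eta}$. $\square$

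**Theorem 4.6.** *Let $K=3$ and $0<\kappa\le1/(30D)$. With probability tending to one, Algorithm 1 returns an exact fixed point of NFFM within $N^{1/4+2\kappa}$ iterations. Its degradation ratio exceeds that of the point chosen in line 2 by at most $o(N^{-1/2})$, in probability. Consequently, Theorem 4.3 also holds with $\Delta_1$ computed from the outputs of Algorithm 1.*

*Proof.* Lines 1 and 2 take $\lesssim N^{1/4}$ iterations. In this proof, $B_n,s_n,z_n$ refer to the $n$th checkpoint, and $\psi_n=\psi(B_n)$. Put

$$\delta_i=N^\kappa\eta^{1-2^{-i}},\qquad\text{so that}\quad\delta_{i+1}=N^{\kappa/2}\sqrt{\eta\delta_i}.$$

The whole loop is the *episode of level $0$*. For $i\ge1$, an *episode of level $i$* is a sequence of consecutive checkpoints with $|\psi_n|\lesssim\delta_i$ whose coordinates $s_n$ lie in an interval of length $\lesssim\delta_i^2$.

Within an episode of level $i$,

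$$\|z_n-z_{n'}\|\lesssim\eta\delta_i .\tag{4.8}$$

For $i=0$ this holds because $z_n=O(\eta)$. For $i\ge1$, Lemma 4.5(a) and (3.4) bound the left side by $\lesssim\eta\delta_i+\eta\|z_n-z_{n'}\|^{1/2}$, which implies (4.8).

We show that an episode of level $i$ splits into $\lesssim1$ episodes of level $i+1$ and $\lesssim N^{1/4+\kappa}$ other iterations.

*One-way points.* Let $a$ and $z$ be the coordinate and offset of its first checkpoint. Put $\phi=\psi_z$ and $\delta=\delta_{i+1}$. By (4.8), (3.4) and Lemma 4.5(b),

$$|\phi(s)-\psi_n|=o(|\psi_n|+\delta)\tag{4.9}$$

for every $s$ between $s_n$ and $s_{n+1}$. Lemma 4.5(c) now shows that a point with $|\phi(s)|\ge\delta$ is *one-way*: any round of the episode that touches it moves in the direction of $\phi(s)$.

The checkpoints therefore stay in the closure $I$ of the union of two intervals. One is the maximal open interval to the right of $a$ on which $\phi>-\delta$. The other is the maximal open interval to the left on which $\phi<\delta$. Each is shorter than one period, since $\phi\to h'$ uniformly, $h'$ takes both signs, and $\delta\to0$. By Lemma 4.4, for every $d\ge\delta$,

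$$\{s\in I:|\phi(s)|\le d\}\ \text{ is covered by $\lesssim1$ intervals of length $d^2$.}\tag{4.10}$$

*Slow rounds.* Cover $\{s\in I:|\phi(s)|<2\delta\}$ by $\lesssim1$ disjoint open intervals of length $\lesssim\delta^2$, each meeting this set. Their endpoints in $I$ are one-way, so no interval is revisited after it has been left. On each interval $|\phi|\lesssim\delta$ by (3.4). The checkpoints in it thus form an episode of level $i+1$.

*Fast rounds.* Consider the remaining rounds with $d\le|\phi(s_n)|<2d$, where $d=2\delta,4\delta,\dots$ and $d\lesssim1$. By (4.9), the intervals they traverse consist of one-way points with $|\phi|\le3d$. These intervals have disjoint interiors, so their total length is $\lesssim d^2$ by (4.10). By Lemma 4.5(c), they take

$$\lesssim\frac{N^\kappa d^2}{\eta^{1/2}d^{3/2}}\lesssim N^{1/4+\kappa}$$

iterations. There are $O(L)$ values of $d$. The round leaving an episode costs at most another $\lesssim N^{1/4}$ iterations. This proves the splitting claim.

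*The last level.* Fix $i$ with $2^{-i}\le\kappa/2$, so that $\delta_i\le\eta N^{5\kappa/4}$. In an episode of this level, $N\operatorname{res}(B_n)\lesssim N^{5\kappa/4}$. Hence $\tau=0$, and only NFFM steps occur. Since $G_N(B)$ has full rank, any such step with $B^+\ne B$ satisfies

$$f_N(B^+)\ge\langle G_N(B),B^+\rangle>\langle G_N(B),B\rangle=f_N(B).$$

So no sign matrix repeats before a fixed point is reached.

All these iterates lie in a ball of radius $\lesssim\delta_i^2$. By (3.3), only $\lesssim N^{5\kappa/2}$ samples can change sign in that ball. A family of $n$ linear forms on $\mathbb R^D$ has $O(n^D)$ sign patterns. The three columns therefore give $\lesssim N^{15\kappa D/2}\le N^{1/4}$ sign matrices.

There is a fixed number of levels, so the total is $\lesssim N^{1/4+\kappa}$ iterations.

Finally, consider the interval $I$ at level $0$. Its definition and the convergence $\phi\to h'$ give $h\ge h(a)-o(1)$ on $I$. The first checkpoint is within $o(1)$ of the point chosen in line 2. The accuracy claim now follows from (4.5). $\square$

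**Remark 4.7.** The slowdown is absent for $K\le2$, where $\mathcal M$ is finite. The arguments for Lemma 4.5(a) and (4.8) then apply with $\psi=0$. They place all NFFM iterates after the warm start in a ball of radius $N^{-1+\epsilon}$, for any fixed $\epsilon>0$. Counting sign matrices shows that NFFM terminates in $N^{o(1)}$ iterations.

## 5. CONCLUSIONS

For generic Gaussian data and at least three components, extrapolation reduces the iteration count of alternating maximization from order $N^{1/2}$ to order $N^{1/4}$. Both orders are sharp. For three components, the speedup extends to exact termination, up to an arbitrarily small loss in the exponent, and it comes with a strictly better objective value.

The results are asymptotic, with fixed dimension and covariance, and the extrapolated runs use a warm start. For $K\ge4$ we have proved the speedup only for reducing the residual. Our arguments for exact termination and for accuracy use the fact that $\mathcal M$ is a curve, and their extension remains open.
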